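# A Short Proof of the CM-FM Error Bound for Distributed Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

The CM-FM sketch of Hadjieleftheriou, Byers and Kollios estimates frequencies over overlapping data streams by placing a distinct counter in each cell of a Count-Min array. Its original analysis bounds an expected collision mass and then applies Markov's inequality on the event that all queried counters are accurate. We give a shorter proof in the same model: ideal hash functions and $(\epsilon_f,\delta_f)$-accurate counters, seeded independently across rows. The proof places the queried key last, counts the crowded cells, and examines a single counter. It computes no expectation and does not invoke the Count-Min theorem. With the same dimensions and error terms, the guaranteed probability of the upper bound improves from $(1-\delta_f)^k(1-\delta_c)$ to $(1-\delta_f)(1-\delta_c)$. The result also holds for universal hashing, where the usual Markov step replaces the count.

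## 1 Introduction

Suppose that several routers summarize the traffic they see, and an operator combines the summaries to estimate the size of a flow. A packet that crosses three routers should be counted once, but adding ordinary counters counts it three times. Sensor networks face the same problem when a summary reaches the base station along several paths.

Hadjieleftheriou, Byers and Kollios [8] address this with the CM-FM sketch, a Count-Min (CM) array whose cells are Flajolet-Martin (FM) distinct counters. Their main error bound [8, Theorem 2] concerns an array with $k=\lceil\ln(1/\delta_c)\rceil$ rows and $m=\lceil(1+\epsilon_f)e/\epsilon_c\rceil$ columns. Hashing is ideal, the rows are independent, and each cell has relative error at most $\epsilon_f$ except with probability $\delta_f$. For a key of frequency $|\alpha|$ among $|D|$ items, the estimate is

- at least $(1-\epsilon_f)|\alpha|$, with probability at least $(1-\delta_f)^k$;
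- at most $(1+\epsilon_f)|\alpha|+\epsilon_c|D|$, with probability at least $(1-\delta_f)^k(1-\delta_c)$.

We prove this theorem from the definitions, and remove the exponent $k$ from the second probability. The argument rests on the order in which the random choices are revealed. Wherever the other keys land, they can crowd only a $1/e$ fraction of each row. The queried key, placed afterwards, is therefore likely to find an uncrowded cell. That one cell bounds the minimum from above, whatever the other counters report.

Section 2 sets out the model and reviews earlier work. Section 3 gives the proof and extends it to universal hashing. Section 4 compares it with earlier arguments and treats monotone counters that share a seed. The separate results of [8] on an order-statistic estimator and on quantile digests are outside our scope.

## 2 Problem Setting

Hosts observe streams $D_1,\dots,D_n$ of *items*. Each item has an identifier and a *key* in $[M]=\{1,\dots,M\}$, and may appear repeatedly in one stream or in several. Let $D$ be the set of distinct items, and let $|\alpha|$ be the number of them with key $\alpha$. Ordinary frequency counting is the case in which every occurrence has its own identifier. Throughout, $D$ and the queried key $\alpha$ are fixed before any random choice is made.

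The hosts share random hash functions $h_1,\dots,h_k:[M]\to[m]$. We consider two models for them.

**Definition 1** (Ideal Hashing). The values $h_i(\beta)$, over all rows $i$ and keys $\beta$, are independent and uniform in $[m]$.

**Definition 2** (Universal Hashing). The functions $h_1,\dots,h_k$ are independent, and $\Pr[h_i(\beta)=h_i(\beta')]\le 1/m$ for every $i$ and all $\beta\ne\beta'$.

Definition 1 is our reading of the "perfect hash functions" assumed in [8]. Definition 2 is the weaker property used in the calculation there. We prove the theorem in both models.

### 2.1 Flajolet-Martin Sketches

An FM sketch [6] is an array of bits. Inserting an item sets bits determined by its identifier and a random *seed*. For a given seed, the array thus depends only on the set of inserted items, and the sketch of a union is the bitwise OR of the sketches of its parts. We call the cardinality estimate computed from the array its *reading*.

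**Definition 3** (Accuracy). A sketch is *$(\epsilon_f,\delta_f)$-accurate* if, for every fixed set $S$ of items, its reading on $S$ lies between $(1-\epsilon_f)|S|$ and $(1+\epsilon_f)|S|$ with probability at least $1-\delta_f$ over the seed.

This defines the parameters $\epsilon_f$ and $\delta_f$, and is the hypothesis on the cells both in [8] and here. Constructions can be found in [2, 7]. Our proofs never look inside a cell, so any accurate distinct counter whose state depends only on the seed and the set may be used instead.

### 2.2 Other Related Work

The CM sketch is due to Cormode and Muthukrishnan [4]. Its standard analysis bounds the expected collision mass in a row, applies Markov's inequality, and multiplies over the rows; see also [1]. The closest work to ours is [8], which carries that calculation over to approximate cells. Related treatments appear in Considine et al. [3] and in the cascaded summaries of [5]. Ting [12] shows that earlier combinations of this kind can be badly biased and develops other estimators.

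The ingredients of our proof are familiar. Revealing random choices in a convenient order is the principle of deferred decisions [9]. The fact that one good row suffices for a minimum underlies [4]. Ting [11] removes the queried key from an exact CM sketch and treats the remaining loads as exchangeable errors, in order to build confidence intervals. This is the nearest antecedent of placing $\alpha$ last. SpreadSketch [10] intersects a key's bitmaps across rows, which exploits the same containment that we use in Section 4.2. Our contribution is to arrange these ideas into a direct proof for approximate cells.

## 3 Distributed Count-Min Sketches

### 3.1 CM-FM Sketch Basics

A CM-FM sketch is a $k\times m$ array of FM sketches. The seeds of the cells are drawn independently of the hash functions, and all hosts use the same seeds. An item with key $\beta$ is inserted into cell $(i,h_i(\beta))$ of every row $i$. We say that a cell *holds* the distinct items inserted into it.

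The *cells of $\alpha$* are the $k$ cells $(i,h_i(\alpha))$. The estimate $|\hat\alpha|$ is the smallest of their readings.

**Property 1** (Union Property). The cellwise OR of the hosts' sketches equals the sketch of $D$, regardless of merge order and of repeated items or sketches.

This holds because it holds in each cell. It therefore suffices to analyze one sketch built on $D$.

### 3.2 CM-FM Sketches: The Error Bound

**Theorem 1.** *Let $\epsilon_c>0$, $0<\delta_c<1$ and $\epsilon_f,\delta_f\in[0,1]$. Consider a CM-FM sketch with ideal hashing, $(\epsilon_f,\delta_f)$-accurate cells, $m=\lceil(1+\epsilon_f)e/\epsilon_c\rceil$ and $k=\lceil\ln(1/\delta_c)\rceil$.*

*(a) If the seeds of different rows are independent, then*
$$\Pr\big[\,|\hat\alpha|\ge(1-\epsilon_f)|\alpha|\,\big]\ \ge\ (1-\delta_f)^k .$$

*(b) However the seeds depend on one another,*
$$\Pr\big[\,|\hat\alpha|\le(1+\epsilon_f)|\alpha|+\epsilon_c|D|\,\big]\ \ge\ (1-\delta_f)(1-\delta_c).$$

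*Proof.* For (a), fix the hash functions. Each cell of $\alpha$ holds a fixed set of at least $|\alpha|$ items, so it reads at least $(1-\epsilon_f)|\alpha|$ with probability at least $1-\delta_f$. These $k$ events are independent, which proves (a).

For (b), reveal the random choices in three stages.

1. *Place every key except $\alpha$.* Call a cell *crowded* if at this point it holds more than $e|D|/m$ items. A row holds at most $|D|$ items, so at most $m/e$ of its $m$ cells are crowded.

2. *Place $\alpha$.* It lands in a uniformly random cell of each row, independently. With probability at least $1-e^{-k}\ge1-\delta_c$, one of these cells is not crowded. In that case let $C$ be the first such cell. It now holds at most $|\alpha|+e|D|/m$ items.

3. *Draw the seeds.* The cell $C$ and its contents are already fixed. Hence, with probability at least $1-\delta_f$,
$$|\hat\alpha|\ \le\ \text{reading of }C\ \le\ (1+\epsilon_f)\Big(|\alpha|+\frac{e|D|}{m}\Big)\ \le\ (1+\epsilon_f)|\alpha|+\epsilon_c|D| .$$

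Multiplying the probabilities of stages 2 and 3 proves (b). $\square$

Since $k\ge1$, we have $1-\delta_f\ge(1-\delta_f)^k$, so Theorem 1 contains [8, Theorem 2]. With independently seeded rows, the two inequalities also hold *simultaneously* with probability at least $(1-\delta_f)^k(1-\delta_c)$. To see this, require in stage 3 that all $k$ cells of $\alpha$ be accurate.

For universal hashing, we replace the first two stages by the standard argument of [4].

**Claim 2.** *Theorem 1 also holds with universal hashing.*

*Proof.* Ideal hashing was used only to show that, with probability at least $1-e^{-k}$, some cell of $\alpha$ holds at most $e|D|/m$ items of other keys. Under universal hashing, each such item joins $\alpha$ in a given row with probability at most $1/m$. Their number in that cell has mean at most $|D|/m$, so by Markov's inequality it exceeds $e|D|/m$ with probability at most $1/e$. The hash functions are independent, so this happens in all rows with probability at most $e^{-k}$. $\square$

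When the rows are independently seeded, applying (b) to each row separately gives a further bound.

**Corollary 3.** *In the setting of Theorem 1 or Claim 2, suppose that the seeds of different rows are independent. Then*
$$\Pr\big[\,|\hat\alpha|>(1+\epsilon_f)|\alpha|+\epsilon_c|D|\,\big]\ \le\ \Big(\delta_f+\frac{1-\delta_f}{e}\Big)^k .$$

*Proof.* A single row is a CM-FM sketch with $\delta_c=1/e$. By (b), its estimate exceeds the threshold with probability at most $1-(1-\delta_f)(1-1/e)=\delta_f+(1-\delta_f)/e$. The minimum exceeds the threshold only if all $k$ independent rows do. $\square$

For example, take $\delta_f=\delta_c=0.01$, so that $k=5$. The analysis in [8] allows the upper bound to fail with probability about $5.9\%$. For the same sketch, Theorem 1 gives less than $2\%$ and Corollary 3 gives less than $0.74\%$.

## 4 Discussion

### 4.1 Comparison with Earlier Proofs

The shortest earlier route we know is a tidied form of the proof in [8]. One first proves the CM bound for exact counters, and then transfers it on the event that all $k$ cells of $\alpha$ are accurate. The proof of Theorem 1(b) shortens both parts.

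*Collisions.* The earlier route needs pairwise collision probabilities, a random variable for the colliding mass, linearity of expectation and a tail bound. Stage 1 replaces them with one deterministic observation about $m$ nonnegative numbers whose sum is at most $|D|$. This is the pigeonhole fact behind Markov's inequality, and placing $\alpha$ last lets us apply it directly to the cells. This saving uses ideal hashing, and Claim 2 gives it up.

*Counter errors.* The earlier route controls all $k$ readings at once. Stage 3 applies Definition 3 once, to a cell chosen before any seed is drawn. It needs no joint event and no independence among the counters, which is why the exponent $k$ disappears. This saving holds in both hashing models.

Setting $\epsilon_f=\delta_f=0$ in Theorem 1 yields the CM point-query theorem, so any proof must establish at least that much. Beyond it, ours uses one step for each of the two inequalities.

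### 4.2 Generalization to Shared Seeds

With independently seeded rows, Definition 3 alone cannot give a better exponent in Theorem 1(a). If $\alpha$ is the only key present and each cell reads too low with probability exactly $\delta_f$, then (a) holds with equality.

Part (b), however, allows the rows to share a seed, and this can help the lower bound. Call a counter *monotone* if, for every seed, adding items never decreases its reading. One example is the counter of [2] based on the $t$-th smallest hash value, taken to report the number of stored values when there are fewer than $t$. A median of monotone counters is also monotone.

**Theorem 4.** *In the setting of Theorem 1 or Claim 2, suppose that all cells use the same monotone counter with the same seed. Then $|\hat\alpha|\ge(1-\epsilon_f)|\alpha|$ with probability at least $1-\delta_f$, and $|\hat\alpha|\le(1+\epsilon_f)|\alpha|+\epsilon_c|D|$ with probability at least $(1-\delta_f)(1-\delta_c)$.*

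*Proof.* Let $S$ be the set of items with key $\alpha$. Every cell of $\alpha$ holds a superset of $S$, so $|\hat\alpha|$ is at least the reading of the common counter on $S$. That reading is at least $(1-\epsilon_f)|\alpha|$ with probability at least $1-\delta_f$. The second statement is part (b). $\square$

For such counters, neither probability degrades with the number of rows, and the estimator is still the minimum.

## 5 Conclusion

Under ideal hashing, the CM-FM upper bound follows from three observations: few cells are crowded, the queried key probably finds one that is not, and the counter in that cell is probably accurate. The lower bound follows because every cell of the key holds all of its items. This proves the theorem of [8] with its original dimensions and error terms, and with a better probability for the upper bound. One standard application of Markov's inequality extends the result to universal hashing.
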